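# Continuum limits of the isotropic zero norm of B-spline framelet coefficients: the balanced approach versus the analysis approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the high-resolution limit of restoration models that penalize the $\ell_0$ norm of single-level B-spline framelet coefficients. The penalized bands are those with at least $m$ vanishing moments, and they are grouped by pixel. For every order $m\ge1$, dimension $d\ge2$ and spline order $r\ge\max\{m,2m-2\}$, we prove that the critically scaled balanced model converges to an explicit free-discontinuity problem of order $m$. For coercive quadratic data terms, the minimum values converge, and so do the global minimizers and their supports along subsequences. The analysis model can have no such limit. For piecewise cubic framelets with $m=3$ and $d=2$, we show that it encodes arbitrary Diophantine equations. Its minimum values in a denoising problem can oscillate along dyadic resolutions, and no algorithm computes their lower limit from the data.

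*Keywords:* Wavelet frame; $\ell_0$ regularization; balanced approach; analysis approach; $\Gamma$-convergence; free-discontinuity problem; Hilbert's tenth problem.

## 1. Introduction

Many restoration tasks ask for an image $u$ from data $b=Au+\epsilon$, where $A$ is linear and $\epsilon$ is noise. Wavelet frame methods treat this problem on a pixel grid, whereas the scene is a function of a continuous variable. To know which scenes a model prefers, one has to know what the model becomes when the grid is refined. This paper studies that question for $\ell_0$ models.

### 1.1. Image restoration by $\ell_0$ minimization of frame coefficients

Let $W$ be a tight frame transform, so that $W^\top W=I$. Bao, Dong, Hou, Shen, Zhang and Zhang [3] consider the $\ell_0$ *balanced* model
$$\min_x\ \|\boldsymbol\lambda\cdot x\|_0+\frac12\|AW^\top x-b\|_D^2+\frac\kappa2\|(I-WW^\top)x\|^2+\frac t2\|x\|^2,\tag{1}$$
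and prove that extrapolated hard thresholding converges to a local minimizer. Setting $\kappa=\infty$ forces $x=Wu$ and gives the $\ell_0$ *analysis* model of [16, 23]. The experiments in [3] use *isotropic* regularization, in which the high-pass coefficients at one pixel and one level form a group.

### 1.2. Motivations

For $\ell_1$ models, the passage to the continuum was established by Cai, Dong, Osher and Shen [6] and extended in [15]. An important aim of later work has been to describe piecewise smooth images, in which derivatives as well as values may jump. The available limit theorems prescribe the singular set [7], or introduce further structure to describe the edges [10, 14]. In an $\ell_0$ model, the support of $x$ selects the singular set by itself.

Thresholding is closely related to truncated quadratic energies [4, 18]. At first order, these converge to functionals of Mumford–Shah type; see Chambolle [8] and the general theory of Bach, Braides and Cicalese [2]. Beyond first order and dimension one, the closest published work known to us is that of Braides, Defranceschi and Vitali [5]. For a second-order scheme in the plane, different from ours, they prove compactness and two-sided bounds, and they identify the limit on a special class of functions.

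Two questions thus arise. What is the continuum limit of a higher-order $\ell_0$ frame model? Does the balance term in (1) affect that limit?

### 1.3. Our contributions

We answer both questions for single-level isotropic B-spline models that penalize the bands with at least $m$ vanishing moments.

First, let $d\ge2$, let the spline order satisfy $r\ge\max\{m,2m-2\}$, and scale the weights as in (4) below. Theorem 3.1 shows that the regularizer of the balanced model converges to
$$\kappa\int\sum_{|\alpha|=m}c_\alpha^2|\partial^\alpha u|^2+\lambda\int_{S_u}\big(r|\nu|_1-s\,\theta(\nu)\big)\,d\mathcal H^{d-1}.$$
Here $S_u$ is the singular set, $\nu$ is its normal, and $s$ is the order of the first derivative that jumps. The number $\theta(\nu)$ is the distance between consecutive lattice hyperplanes normal to $\nu$, and is zero in irrational directions. No smoothness of $S_u$ is assumed. The main step applies Rolle's theorem on lattice lines almost tangent to $S_u$.

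Second, take $d=2$, $m=3$ and $r=4$. Theorem 4.1 shows that the analysis model has no $\Gamma$-limit, even along dyadic resolutions, and that the lower limit of its minimum values is not computable. For this frame, the continuum limit therefore exists because of the balance term.

Several tools are borrowed: the blow-up method [17], the truncated Poincaré inequality [13], and averaging over grid translations [9]. The encoding of equations by geometric constraints follows the idea of universality theorems for linkages [19]. Undecidability of a different lattice limit was proved in [11].

### 1.4. Organization

Section 2 defines the models. Section 3 proves convergence of the balanced model, and Section 4 treats the analysis model. Section 5 lists the cases left open.

## 2. Discrete and continuum models

### 2.1. The discrete models

Throughout the paper,
$$d\ge2,\qquad m\ge1,\qquad r\ge\max\{m,2m-2\}.\tag{2}$$
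This includes the Haar frame with $m=1$, the piecewise linear frame with $m\le2$, and the piecewise cubic frame with $m\le3$.

Let $h=1/n$. An image is an $n$-periodic array on $\mathbb Z^d$, identified with the function equal to $u[k]$ on $h(k+[0,1)^d)$. For images and coefficient arrays, $\|\cdot\|$ is the $L^2$ norm on the unit torus. The B-spline masks of Ron and Shen [21] are given by
$$\sum_la_j[l]\xi^l=2^{-r}\tbinom rj^{1/2}(\xi+1)^{r-j}(\xi-1)^j,\qquad 0\le j\le r.$$
Put $K=\{0,\dots,r\}^d$ and, for $\alpha\in K$,
$$W_\alpha u[k]=\sum_{l\in K}a_{\alpha_1}[l_1]\cdots a_{\alpha_d}[l_d]\,u[k+l].$$
Then $W=(W_\alpha)_{\alpha\in K}$ satisfies $W^\top W=I$. We call $k+K$ the *window* at the site $k$. Write $x_+[k]=(x_\alpha[k])_{|\alpha|\ge m}$ and $W_+u=(Wu)_+$. Let $\|x\|_0$ be the number of sites in one period with $x_+[k]\ne0$.

Let $\Pi$ be the space of polynomials of total degree less than $m$. The tensor masks form a basis of $\mathbb R^K$. Those with $|\alpha|\ge m$ annihilate $\Pi$, and the number of the others is $\dim\Pi$. Hence
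$$C^{-1}|W_+u[k]|\le\min_{p\in\Pi}\max_{l\in k+K}|u[l]-p(hl)|\le C|W_+u[k]|.\tag{3}$$

Fix $\lambda,\kappa>0$ and $t\ge0$. Let $A$ be a bounded operator from $L^2$ to a Hilbert space, with $A^*A+tI\ge cI$ for some $c>0$. This holds for every $A$ if $t>0$. The balanced model minimizes
$$H_n(x)=\lambda h^{d-1}\|x\|_0+\kappa h^{-2m}\|(I-WW^\top)x\|^2+\|AW^\top x-b\|^2+t\|x\|^2.\tag{4}$$
The regularizer of the analysis model is $N_n(u)=h^{d-1}\|Wu\|_0$. We shall compare (4) with
$$F_n(u)=h^{d-1}\sum_k\varepsilon[k],\qquad \varepsilon[k]=\min\{\lambda,\ \kappa h^{1-2m}|W_+u[k]|^2\}.$$

### 2.2. The continuum model

Call a map $y\mapsto T_y$ from $\mathbb R^d$ to $\Pi$ *admissible* if its coordinates are in $GSBV$, its approximate gradient is locally in $L^2$, and its jump set $S_T$ has locally finite $\mathcal H^{d-1}$ measure. Let $\mathcal X$ be the set of periodic $u\in L^2$ for which there are an admissible $T$ and functions $u_\beta\in L^2_{\rm loc}$, $|\beta|=m$, such that almost everywhere
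$$u(y)=T_y(y),\qquad \frac{\partial T_y}{\partial y_i}=\sum_{|\alpha|=m-1}u_{\alpha+e_i}(y)\frac{(\cdot-y)^\alpha}{\alpha!}.\tag{5}$$
By the chain rule, $T_y$ is the Taylor polynomial formed from the iterated approximate derivatives of $u$ at $y$, and $u_\beta=\partial^\beta u$. In particular, $u$ determines $T$.

Set $S_u=S_T$. At $\mathcal H^{d-1}$-almost every $y\in S_u$ there are a unit normal $\nu$ and distinct traces $T_y^\pm$. Let $s(y)\in\{0,\dots,m-1\}$ be the order of vanishing at $y$ of $P_y=T_y^+-T_y^-$. Thus $s=0$ at a jump and $s\ge1$ at a crease. Define
$$\theta(\nu)=\inf\{v\cdot\nu:\ v\in\mathbb Z^d,\ v\cdot\nu>0\}.$$
If $\nu$ is parallel to a primitive integer vector $\omega$, we call $\nu$ *rational*, and then $\theta(\nu)=1/|\omega|$. Otherwise $\theta(\nu)=0$. Put
$$\varphi=r|\nu|_1-s\,\theta(\nu),\qquad Q(u)=\sum_{|\alpha|=m}c_\alpha^2|\partial^\alpha u|^2,\qquad c_\alpha=2^{-m}\prod_i\tbinom r{\alpha_i}^{1/2}.$$
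The continuum regularizer, with integrals over one period, is
$$F(u)=\kappa\int Q(u)\,dy+\lambda\int_{S_u}\varphi\,d\mathcal H^{d-1}\quad\text{for }u\in\mathcal X,$$
and $F(u)=\infty$ otherwise.

## 3. Convergence analysis of the balanced approach

We state the result first and then develop the lemmas for its proof. Write $G(u)=\|Au-b\|^2+t\|u\|^2$.

**Theorem 3.1.** *Under the assumptions of Section 2.1, the following hold.*

1. *$F_n$ $\Gamma$-converges to $F$ in $L^2$.*
2. *$\min H_n\to\min(F+G)$.*
3. *Let $x_n$ minimize $H_n$. Every subsequence has a further subsequence along which $W^\top x_n$ converges in $L^2$ to a minimizer $u$ of $F+G$, and*
$$h^{d-1}\sum_{k:\,(x_n)_+[k]\ne0}\delta_{hk}\ \overset{*}{\rightharpoonup}\ \varphi\,\mathcal H^{d-1}|_{S_u}.$$

### 3.1. Preliminaries

We use the following standard facts [1, Section 4.5], [12, Section 2].

- The jump set of an admissible map is countably rectifiable, with finite traces almost everywhere. On almost every coordinate line, the map is absolutely continuous on the segments that avoid the jump set.
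- Suppose that, on a bounded open set, $T_n$ is bounded in measure and $\int|\nabla T_n|^2+\mathcal H^{d-1}(S_{T_n})$ is bounded. Then a subsequence converges in measure to an admissible $T$, and $\nabla T_n\rightharpoonup\nabla T$ in $L^2$.

We also use Whitney's extension theorem [22, Chapter VI]. Suppose that polynomials $p_i$ of degree less than $m$ are attached to finitely many points $\tau_i\in\mathbb R$, with
$$|(p_i-p_j)^{(l)}(\tau_i)|\le C_0|\tau_i-\tau_j|^{m-1/2-l}\qquad(0\le l<m).$$
Then they are the Taylor polynomials of some $f\in C^{m-1}(\mathbb R)$ for which $f^{(m-1)}$ is $\frac12$-Hölder with constant $C(m)C_0$.

**Lemma 3.2.** *Let $D$ be a bi-Lipschitz image of a cube of side $\rho$, let $T$ be admissible, and let $|\cdot|$ be any norm on $\Pi$. There is $p\in\Pi$ with*
$$\int_D\min\{1,|T-p|\}\le C\rho\Big(\int_D|\nabla T|+\mathcal H^{d-1}(S_T\cap D)\Big).$$
*The constant depends only on $d$, $m$ and the bi-Lipschitz constant.*

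*Proof.* Choose coordinates in which the norm is equivalent to the maximum norm, with constants depending only on $\dim\Pi$. Let the coordinates of $p$ be medians of those of $T$. Apply the $BV$ Poincaré inequality to each coordinate of $T-p$, truncated at $\pm1$. ∎

Given an image $u$, call a site *bad* if $\varepsilon[k]=\lambda$, and *good* otherwise. Let $J[k]\in\Pi$ interpolate $u$ at the nodes $h(k+\alpha)$, $|\alpha|<m$. Write $\Delta^\beta$ for forward differences. Newton's formula gives
$$(J[k+e_i]-J[k])(y)=\sum_{|\alpha|=m-1}\Delta^{\alpha+e_i}u[k]\binom{y/h-k-e_i}{\alpha}.\tag{6}$$
If $k$ is good, then (3) gives
$$|u[l]-J[k](hl)|\le Ch^{m-1/2}\varepsilon[k]^{1/2}\qquad(l\in k+K).\tag{7}$$
Consequently, if $k$ is good and the nodes of $J[l]$ lie in the window at $k$, then for $|\alpha|<m$,
$$|\partial^\alpha(J[l]-J[k])(y)|\le C(h\varepsilon[k])^{1/2}(h+|y-hk|)^{m-1-|\alpha|}.\tag{8}$$

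### 3.2. Compactness and the lower bound

In this subsection, $F_n(u_n)+\|u_n\|$ is bounded. Passing to a subsequence, we assume that $h^{d-1}\sum_k\varepsilon[k]\delta_{hk}$ converges weakly to a measure $\mu$. Let $J_n$ be the piecewise constant map with values $J[k]$.

**Lemma 3.3.** *Along a subsequence, $u_n\to u\in\mathcal X$ and $J_n\to T$ locally in measure, where $T$ is as in (5). Moreover $\mu\ge\kappa Q(u)\,dy$.*

*Proof.* Work in a large cube. Let $T_n$ be the multilinear interpolant of $J$ on the grid cells whose vertices are all good, and let $T_n=J_n$ on the remaining $O(h^{1-d})$ cells. By (8), $\int|\nabla T_n|^2+\mathcal H^{d-1}(S_{T_n})\le C$ and $|T_n-J_n|\le Ch^{1/2}$.

We check that $T_n$ is bounded in measure. Divide the domain into cubes of side $\rho$. The cubes on which the bracket in Lemma 3.2 exceeds $\eta\rho^{d-1}$ have total volume at most $C\rho/\eta$. On each other cube there is $p$ with $|T_n-p|<1$ outside a fraction $C\eta$ of the cube. Since $J[k](hk)=u_n[k]$ and $\|u_n\|\le C$, we have $|p(hk)|\le C(\rho)$ at half of the sites of that cube. Thus $|p|\le C'(\rho)$ for small $h$. Taking $\eta$ small and $\rho=\eta^2$ proves boundedness in measure.

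So a subsequence of $T_n$ converges to an admissible $T$, and $u_n\to u$ in measure, where $u(y)=T_y(y)$. Fatou's lemma gives $u\in L^2$. By (3), we may assume that $h^{-m}\Delta^\beta u_n\mathbf 1_{\rm good}\rightharpoonup u_\beta$ in $L^2$ for $|\beta|=m$. The bad cells have vanishing volume, so (6) yields (5).

For $|\alpha|=m$, the filter $W_\alpha$ is $c_\alpha$ times an average of translates of $\Delta^\alpha$. Hence $h^{-m}W_\alpha u_n\mathbf 1_{\rm good}\rightharpoonup c_\alpha u_\alpha$. Weak lower semicontinuity gives the bound on $\mu$. ∎

**Lemma 3.4.** *Let $P\in\Pi$ vanish to order exactly $s$ at $y_0$, let $\nu$ be a unit vector, and let $e=(1,\dots,1)$. There are $v\in\mathbb Z^d$, not parallel to $e$, with $\partial_v^sP(y_0)\ne0$ and with $v\cdot\nu>0$ arbitrarily close to $\theta(\nu)$.*

*Proof.* Multiply the form $v\mapsto\partial_v^sP(y_0)$ by a nonzero linear form vanishing at $e$. This gives a nonzero homogeneous polynomial $R$ of degree at most $m$, and it suffices to arrange $R(v)\ne0$.

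If $\nu=\omega/|\omega|$ is rational, then $R$ cannot vanish on the whole affine lattice $\{v:v\cdot\omega=1\}$.

Otherwise, choose $v_1\in\mathbb Z^d$ with $0<v_1\cdot\nu<\delta$, and complete it by integer vectors to a basis of $\mathbb R^d$. Subtracting multiples of $v_1$ gives $0<v_i\cdot\nu<\delta$ for all $i$. Then $R$ is nonzero at some $\sum j_iv_i$ with $1\le j_i\le m+1$. ∎

**Lemma 3.5.** *In Lemma 3.3, we also have $\mu\ge\lambda\varphi\,\mathcal H^{d-1}|_{S_u}$.*

*Proof.* Let $g$ be the density of $\mu$ with respect to $\mathcal H^{d-1}|_{S_u}$. At almost every $y_0\in S_u$, the traces $T^\pm$ exist and the blow-ups of $\mu$ converge to $g(y_0)\mathcal H^{d-1}|_{\nu^\perp}$. Fix such a point and put $P=T^+-T^-$. Coordinate reflections preserve the energy, so we may assume $e\cdot\nu=|\nu|_1$. Fix $v$ as in Lemma 3.4.

*Step 1: blow-up.* Let $\Sigma$ be a centered unit cube in $\nu^\perp$, and consider the cell
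$$y_0+\rho\{y+\tau e:\ y\in\Sigma,\ |\tau|<1\}.$$
By a diagonal argument, let $\rho\to0$ and $N=\rho/h\to\infty$ in such a way that:

- $\sum\varepsilon[k]\le(g(y_0)+o(1))N^{d-1}$ on the cell, and the sum is $O(N^{d-1})$ on the doubled cell;
- $J_n(y_0+\rho\,\cdot)$ converges in measure to $T^\pm$ on the two sides of $\nu^\perp$.

A *column* is the set of sites of the cell on a line parallel to $e$. There are $(|\nu|_1+o(1))N^{d-1}$ columns. Put $\tilde\varepsilon[k]=\sum_{|l|_\infty\le|v|_\infty}\varepsilon[k+l]$. For a line $L$ parallel to $e$, let $E(L)$ be the sum of $\tilde\varepsilon$ over its column.

Fix a large $M$, and then a small $\eta$. Call the column on $L$ *regular* if
$$\sum_{|i|\le D}E(L+iv)\le M(2D+1)\qquad\text{for all integers }D\ge0,\tag{9}$$
and if, at all but $\eta N$ of its sites, $J$ is within $\eta$ of the trace belonging to that side. By the Hardy–Littlewood maximal inequality, at most $(C_v/M+o(1))N^{d-1}$ columns are not regular.

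*Step 2: contact points.* A *break* is a maximal run of at least $r-m+1$ consecutive bad sites in a column. If two consecutive good sites are not separated by a break, then (8) applies to them. By the Cauchy–Schwarz inequality, $J$ therefore varies by $O(\sqrt{M\rho})$ over the good sites of any part of a regular column without a break. Since $T^+\ne T^-$, every regular column has a break.

Suppose that a regular column has $B<r$ bad sites. It has exactly one break, because $2(r-m+1)\ge r$ by (2). This break lies within $C\eta N$ steps of the tangent plane. The good sites $k^-$ and $k^+$ just below and above it satisfy $|J[k^\pm]-T^\pm|\le2\eta$. Their windows have at least $r-B$ points of the column in common. We call these *contact points*. It follows that
$$\lambda^{-1}\sum_{\rm cell}\varepsilon[k]\ \ge\ r\,\#\{\text{regular columns}\}-\#\{\text{contact points}\}.\tag{10}$$
For a contact point $z$, put $P^z=J[k^+]-J[k^-]$. Using (7), we have
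$$|P^z-P|\le4\eta,\qquad |P^z(hz)|\le Ch^{m-1/2}.\tag{11}$$

*Step 3: comparison of contact points.* Let $z$ and $z'=z+Dv$ be contact points, with $D\ge1$. Since $v\cdot\nu>0$, we have $D\le C_v\eta N$. Consider the rows
$$\{z+je+iv:\ 0\le i\le D\},\qquad 0\le j\le3MD/\lambda+1.$$
They lie in the cell if $\eta$ is small. By (9), the sum of $\tilde\varepsilon$ over one of them is less than $\lambda$. Its consecutive points can then be joined by coordinate steps through good sites.

Go from $k^+(z)$ up to this row, along the row, and down to $k^+(z')$. This path has $O(D)$ steps, (8) applies to each step, and the sum of $\varepsilon$ along the path is $O(1)$. A path below the breaks joins $k^-(z)$ to $k^-(z')$ in the same way. Summing (8) and using the Cauchy–Schwarz inequality gives
$$|\partial^\alpha(P^z-P^{z'})(hz)|\le C_{M,v}(hD)^{m-1/2-|\alpha|}\qquad(|\alpha|<m).\tag{12}$$
The same bound holds at $hz'$.

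*Step 4: each coset of $\mathbb Zv$ contains at most $s$ contact points.* For $s=0$, this follows from (11) and $P(y_0)\ne0$. Let $s\ge1$, and suppose that a coset contains $s+1$ contact points. Restrict the polynomials $P^z-P^z(hz)$ to the line through these points, parametrized with velocity $v$.

By (11), (12) and Whitney's theorem, these restrictions are Taylor polynomials of a function $f$ that is bounded in $C^{m-1,1/2}$ near the points. It has $s+1$ zeros in an interval of length $O(\rho)$, so $f^{(s)}$ vanishes somewhere in that interval. On the other hand, throughout the interval,
$$|f^{(s)}-\partial_v^sP(y_0)|\le C_v\eta+C_{M,v}\sqrt\rho.$$
For small $\eta$ and $\rho$, this is a contradiction.

*Step 5: counting.* In lattice units, the contact points lie in a slab $Y$ of area $N^{d-1}$ and thickness $O(\eta N)$. Every coset of $\mathbb Zv$ meeting $Y$ has at least $2\lfloor N\rfloor$ points in the convex set $Y+[-N,N]v$. This set contains at most $(2v\cdot\nu+C_v\eta+o(1))N^d$ lattice points. Step 4 and (10) now give
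$$g(y_0)/\lambda\ge r(|\nu|_1-C_v/M)-s(v\cdot\nu+C_v\eta).$$
Let $\eta\to0$, then $M\to\infty$, and finally $v\cdot\nu\to\theta(\nu)$. ∎

### 3.3. The upper bound

Fix $u\in\mathcal X$. For $y_0\in S_u$, let $D_\rho$ be the cube of side $\rho$ centered at $y_0$, with a face normal to $\nu$. At almost every $y_0$ there is a $C^1$ hypersurface $\Gamma$ through $y_0$ such that
$$\mathcal H^{d-1}\big((S_u\triangle\Gamma)\cap D_\rho\big)+\int_{D_\rho}\big(Q(u)+u^2\big)=o(\rho^{d-1}).\tag{13}$$
Let $D_\rho^\pm$ be the two sides of $\Gamma$ in $D_\rho$. Put $|p|_\rho=\rho^{1/2-m}\sup_{D_\rho}|p|$. Define $g_\rho=\min\{1,|T-T_{y_0}^\pm|_\rho\}$ on $D_\rho^\pm$, and $g_\rho=0$ outside $D_\rho$.

**Lemma 3.6.** *At almost every $y_0\in S_u$, the following hold.*

1. *$\int g_\rho=o(\rho^d)$. The total variation of $g_\rho$ on $\mathbb R^d$, and the integrals of its traces on $\Gamma$, are $o(\rho^{d-1})$.*
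2. *If $\nu$ is rational, then $((\cdot-y_0)\cdot\nu)^{s}$ divides $P_{y_0}$.*

*Proof.* By (5), $|\nabla T|_\rho\le C\rho^{-1/2}Q(u)^{1/2}$ on $D_\rho$. So (13) gives $\int_{D_\rho}|\nabla T|_\rho=o(\rho^{d-1})$. Lemma 3.2 provides $p_\rho^\pm$ such that $\min\{1,|T-p^\pm_\rho|_\rho\}$ has mean $o(1)$ on $D_\rho^\pm$. It follows that $|p_\rho^\pm-p_{\rho/2}^\pm|_\rho\to0$.

Every $p\in\Pi$ satisfies $|p|_\rho\le C2^{-j/2}|p|_{2^{-j}\rho}$. Also $p_\rho^\pm\to T_{y_0}^\pm$. Summing over dyadic scales gives $|p_\rho^\pm-T_{y_0}^\pm|_\rho\to0$, and hence $\int g_\rho=o(\rho^d)$. The variation of $g_\rho$ inside $D^\pm_\rho$ is $o(\rho^{d-1})$. The $BV$ trace inequality completes part 1.

For part 2, fix one of the countably many rational directions $\nu_0$, a unit vector $\tau\perp\nu_0$, and a homogeneous differential operator $\mathcal D$ with constant coefficients. Suppose that $\mathcal DP_y(y)=0$ on a measurable set $Y\subset\{y\in S_u:\nu=\pm\nu_0\}$. We claim that $\partial_\tau\mathcal DP_y(y)=0$ almost everywhere on $Y$.

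This is trivial if $\mathcal D$ has order at least $m-1$. Otherwise, let $y_0\in Y$ be a density point at which part 1 holds. Outside a subset of $\Gamma\cap D_\rho$ of measure $o(\rho^{d-1})$, we have $y\in Y$ and $|P_y-P_{y_0}|_\rho\le2$. At such points, $|\mathcal DP_{y_0}(y)|\le C\rho^{3/2}$. Choosing $y=y_0+\rho\tau/4+o(\rho)$ proves the claim.

Apply the claim repeatedly, starting from $\mathcal D=\partial_{\nu_0}^j$ on the set where $s>j$. All tangential derivatives of $\partial_\nu^jP_{y_0}$ vanish at $y_0$ for $j<s$. Hence these polynomials vanish on the tangent plane, which proves the divisibility. ∎

**Lemma 3.7.** *For every $u\in\mathcal X$ there are images $u_n\to u$ in $L^2$ with $\limsup F_n(u_n)\le F(u)$.*

*Proof.* *Step 1: flattening the singular set.* Fix a small $\delta>0$ and a point $y_0$ as in Lemma 3.6. By the coarea formula, some set $Z=\{g_\rho>\tau\}$ with $0<\tau<1$ has perimeter $o(\rho^{d-1})$. Let $\pi=T_{y_0}^\pm$ on $D_\rho^\pm$. On $D_\rho\setminus Z$,
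$$|\partial^\alpha(u-\pi)|\le Cg_\rho\,\rho^{m-1/2-|\alpha|}\qquad(|\alpha|<m).\tag{14}$$

Let $\chi$ be a smooth cutoff supported in $D_\rho$ and equal to $1$ on $D_{(1-\delta)\rho}$, with $|\nabla^j\chi|\le C(\delta\rho)^{-j}$. Between these two cubes, replace $u$ by
$$\pi+(1-\chi)\mathbf 1_{Z^c}(u-\pi).$$
In the inner cube, replace $u$ by $T_{y_0}^\pm$ on the two sides of the tangent plane. Repeat this modification periodically.

By (14) and the Leibniz rule, the new function belongs to $\mathcal X$. Its bulk energy in $D_\rho$ is at most
$$C_\delta\int_{D_\rho}\big(Q(u)+\rho^{-1}g_\rho^2\big)=o(\rho^{d-1}).$$
Its squared $L^2$ distance from $u$ is also $o(\rho^{d-1})$. Apart from the flat interface in the inner cube, its singular set in $\overline{D_\rho}$ has measure at most $(C\delta+o(1))\rho^{d-1}$.

By Vitali's covering theorem, finitely many disjoint small cubes, centered at Lebesgue points of $\varphi$, cover $S_u$ up to measure $\delta$. Making the replacement in each gives $\tilde u\in\mathcal X$. Its singular set consists of flat pieces $\Sigma_i$ with centers $y_i$ and a remainder $S'$, and
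$$\|\tilde u-u\|^2+\mathcal H^{d-1}(S')\le C\delta,\qquad \kappa\int Q(\tilde u)+\lambda\sum_i\varphi(y_i)\mathcal H^{d-1}(\Sigma_i)\le F(u)+C\delta.\tag{15}$$

*Step 2: sampling.* Let $\sigma$ be uniform in $[0,1)^d$, and put $u_n^\sigma[k]=\tilde u(h(k+\sigma))$. Continuity of translations gives $\mathbb E\|u_n^\sigma-\tilde u\|^2\to0$.

The expected number of windows with a grid edge meeting $S'$ is at most $C\delta h^{1-d}$. The number of windows crossing $\Sigma_i$ is $(r|\nu(y_i)|_1\mathcal H^{d-1}(\Sigma_i)+o(1))h^{1-d}$. On these windows we use $\varepsilon\le\lambda$.

On any other window, based at $y=h(k+\sigma)$, integrate (5) along fixed grid paths from $y$ to the other points of the window. Since $W_+$ annihilates $\Pi$, we obtain
$$h^{-m}W_\alpha u_n^\sigma[k]=\sum_{|\beta|=m}\int\partial^\beta\tilde u(y+hz)\,d\gamma_{\alpha\beta}(z)\qquad(|\alpha|\ge m),$$
where the $\gamma_{\alpha\beta}$ are fixed, compactly supported, finite signed measures. Testing on polynomials of degree $m$ shows that $\gamma_{\alpha\beta}$ has integral $c_\beta$ if $\alpha=\beta$, and integral zero otherwise.

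As a function of $y$, the right side thus converges in $L^2$ to $c_\alpha\partial^\alpha\tilde u$ if $|\alpha|=m$, and to zero if $|\alpha|>m$. The expected contribution of these windows is at most $\kappa\int Q(\tilde u)+o(1)$.

*Step 3: rational creases.* Suppose that $\nu=\nu(y_i)$ is rational and $s=s(y_i)\ge1$. Put $\ell(y)=(y-y_i)\cdot\nu$. By Lemma 3.6, $P_{y_i}=\ell^sR$ for a polynomial $R$. Let $\tau_1<\dots<\tau_s$ be the smallest positive values of $\ell$ on the shifted grid. On the upper side of $\Sigma_i$, add
$$\chi_i\,\big((\ell-\tau_1)\cdots(\ell-\tau_s)-\ell^s\big)R.$$
Here $\chi_i$ is a smooth cutoff supported in the inner cube and equal to $1$ near all but a fraction $\delta$ of $\Sigma_i$.

This correction is $O(h)$ in $C^m$, so it changes the bulk estimate by $o(1)$. Where $\chi_i=1$, a window on which the maximum of $\ell$ is one of the $\tau_j$ now contains only samples of $T^-_{y_i}$. It therefore costs nothing. Each of these $s$ levels has $\theta(\nu)h^{1-d}$ sites per unit area.

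By (15), the corrected images have expected energy at most $F(u)+C\delta+o(1)$, and their expected squared distance from $\tilde u$ tends to zero. Choose a suitable $\sigma$ for each $n$, and let $\delta\to0$ by a diagonal argument. ∎

### 3.4. Convergence of minimizers

*Proof of Theorem 3.1.* The lower bounds for $\mu$ in Lemmas 3.3 and 3.5 are mutually singular, so they add. Together with Lemma 3.7, this proves part 1.

If $u=W^\top x$, then $(I-WW^\top)x=x-Wu$ and $\|x\|\ge\|u\|$. Hence
$$H_n(x)\ge F_n(u)+G(u).\tag{16}$$
Conversely, let $v_n\to v$ be a sequence from Lemma 3.7. Obtain $x'_n$ from $Wv_n$ by setting the penalized coefficients to zero at the good sites. Both $\|(I-WW^\top)x'_n\|$ and $\|W^\top x'_n-v_n\|$ are at most $\|x'_n-Wv_n\|=O(h^m)$. Also $\|x'_n\|\le\|v_n\|$. Therefore $H_n(x'_n)\le F_n(v_n)+G(v)+o(1)$, and
$$\limsup\,\min H_n\le\inf(F+G).$$

The functional $H_n$ is coercive and lower semicontinuous, so it has a minimizer $x_n$. By (16) and Lemma 3.3, a subsequence of $u_n=W^\top x_n$ converges in measure and weakly in $L^2$ to some $u\in\mathcal X$. The lower bounds show that $u$ minimizes $F+G$, that the minimum values converge, and that $G(u_n)\to G(u)$. Since $G$ is strongly convex, $u_n\to u$ in $L^2$.

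Finally, let $\mu^0$ and $\mu^1$ be weak limits of the measures associated with the first two terms of $H_n(x_n)$. Their masses add up to $F(u)$. Lemma 3.5, with $\gamma\kappa$ in place of $\kappa$, gives
$$\mu^0+\gamma\mu^1\ge\lambda\varphi\,\mathcal H^{d-1}|_{S_u}.$$
Lemma 3.3, with $\gamma\lambda$ in place of $\lambda$, gives $\gamma\mu^0+\mu^1\ge\kappa Q(u)\,dy$. Let $\gamma\to0$ and compare masses. This yields $\mu^0=\lambda\varphi\,\mathcal H^{d-1}|_{S_u}$. ∎

## 4. Non-convergence of the analysis approach

In this section $d=2$, $m=3$ and $r=4$. Consider the denoising problem
$$M_n(b,\lambda)=\min_u\ \lambda N_n(u)+\|u-b\|^2.$$
A *polygonal quadratic image* is a function that is a polynomial of degree at most two on each piece of a finite polygonal partition of the unit square. It is *rational* if all vertices and coefficients are rational.

**Theorem 4.1.**

1. *There is a polygonal quadratic image $b$ such that, for all sufficiently small $\lambda>0$, the sequence $M_{2^j}(b,\lambda)$ does not converge. The functionals $N_{2^j}$ do not $\Gamma$-converge in $L^2$.*
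2. *No algorithm, given a rational polygonal quadratic image $b$ and rational numbers $\lambda,\delta>0$, computes $\liminf_jM_{2^j}(b,\lambda)$ to within $\delta$. The same holds for any other fixed sequence of resolutions tending to infinity.*

In the analysis model, every region carries one exact polynomial, so the local corrections of Lemma 3.7 are unavailable. The cheap creases must instead satisfy exact equations simultaneously. We first identify these equations and then show that they are universal.

### 4.1. Crease networks

Put $\beta_h(\tau)=\tau^2-h^2/4$. A *network* is a finite planar multigraph without loops, each edge of which is labelled by one of the forms
$$y_1,\qquad y_2,\qquad y_1+2y_2,\qquad y_1-2y_2.$$
For $h\ge0$, an *$h$-realization* assigns a polynomial $p_V\in\Pi$ to each node so that, for every edge $VV'$ with label $\ell$,
$$p_V-p_{V'}=a\,\beta_h(\ell-c),\qquad a\ne0.$$
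The *amplitude* $a$ and the *offset* $c$ depend on the edge. For $h>0$, we require $c\in h(\mathbb Z+\frac12)$, so that the difference vanishes on two adjacent lattice lines. For $h=0$, we require the line $\ell=c$ to meet the open unit square.

Write $\Phi(b)=\int_{S_b}\varphi\,d\mathcal H^1$.

**Lemma 4.2.** *For every $0$-realization of a network there is a polygonal quadratic image $b$ such that, along any sequence $n\to\infty$, the following are equivalent.*

(a) *There are images $u_n\to b$ in $L^2$ with $\limsup N_n(u_n)\le\Phi(b)$.*

(b) *For large $n$ there are $h$-realizations converging to the given $0$-realization.*

*If the $0$-realization is rational, then $b$ and $\Phi(b)$ can be taken rational and can be computed from it.*

*Proof.* For each edge, choose a short segment of its line $\ell=c$ inside the square, with these segments pairwise disjoint. In a planar drawing, thicken the half-edges at each node to a connected region, so that the regions touch along one arc for each edge. A piecewise linear homeomorphism takes these disjoint arcs to the chosen segments.

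We obtain disjoint connected open polygons $\Omega_V$ inside the square, whose closures meet only along the chosen segments. Let $b=p_V$ on $\Omega_V$. Elsewhere, let $b$ be a constant exceeding every $|p_V|$ on the square. Then $s=2$ on the segments and $s=0$ on the rest of $S_b$. For rational data, suitable rational polygons exist by perturbation and can be found by enumeration. The formula for $\varphi$ then shows that $\Phi(b)$ is rational.

Assume (b). Move each segment by $o(1)$ to its new offset, and sample the new polynomials. The count in the proof of Lemma 3.7 gives (a).

Now assume (a). In the rest of this proof, a site is called bad if $W_+u_n[k]\ne0$. Since $\varepsilon\le\lambda\mathbf 1_{\rm bad}$, Lemma 3.5 and the bound on the total mass give
$$h\sum_{k\text{ bad}}\delta_{hk}\ \overset{*}{\rightharpoonup}\ \varphi\,\mathcal H^1|_{S_b}.\tag{17}$$
Adjacent good sites have the same polynomial $J[k]$, and compact subsets of $\Omega_V$ contain $o(n)$ bad sites. By the relative isoperimetric inequality, $J[k]$ equals a single polynomial $p_V^n$ at all but $o(n^2)$ sites of $\Omega_V$. Necessarily $p_V^n\to p_V$.

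Fix an edge. After reflection, its label is $\ell(y)=\omega\cdot y$ with $\omega\ge0$. Put $L=\omega\cdot e\in\{1,3\}$, and call $\omega\cdot k$ the *level* of $k$. Let $p^\pm$ be the two polynomials just obtained on the two sides, and put $P^n=p^+-p^-$.

Take a small fixed parallelogram around part of the segment, with sides parallel to the segment and to $e$. Suppose that it has $N$ columns. By (17), it contains $(4-2/L+o(1))N$ bad sites.

In all but $o(n)$ columns, most sites on the two sides carry $p^-$ and $p^+$, respectively. Step 2 of Lemma 3.5 now applies without error terms. Such a column has a break of at least two bad sites. If it has $B<4$ bad sites, then its good sites carry $p^-$ below the break and $p^+$ above it. It also has at least $4-B$ contact points, and these are zeros of $P^n$. In total there are at least $(2/L-o(1))N$ contact points.

Since $P^n\to a(\ell-c)^2$, these zeros occupy only $o(n)$ levels. A level on which $P^n$ is not identically zero contains at most two zeros. Any of these levels contains $N/L+O(1)$ sites of the parallelogram. Therefore
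$$P^n=a_n(\ell-hi)(\ell-hi')\qquad\text{for some integers }i<i',$$
and all but $o(n)$ sites of these two levels are contact points.

It remains to show that $i'=i+1$. Let $e'$ be a coordinate vector with $\omega\cdot e'=1$. Write $i'-i-1=qL+j$, with $q\ge0$ and $0\le j<L$. There are contact points $z$ at level $i$ and $z'$ at level $i'$ such that
$$z+e'=z'-qe-je'.$$
Since $z-k^+(z)\in\{0,e\}$, this point lies in the good window at $k^+(z)$, which carries $p^+$.

The same point lies in the windows at $z'-(q+3)e$ and $z'-(q+4)e$. If $q=0$, one of these two sites is $k^-(z')$. If $q\ge1$, both lie at or below $k^-(z')$, where the column has at most one bad site. In either case, one of the two windows is good and carries $p^-$.

Thus $P^n$ has a zero at level $i+1$, so $i'=i+1$. This proves (b). ∎

### 4.2. Linear constraints

Let $Z_\ell=\operatorname{span}\{1,\ell,\ell^2\}$. Call a subspace of $\Pi$ *available* if it is obtained from the four spaces $Z_\ell$ by sums and intersections. A *relation edge*, labelled by an available space $E$, imposes only the condition $p_V-p_{V'}\in E$.

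**Lemma 4.3.** *Relation edges in a planar graph can be replaced by ordinary subnetworks, preserving planarity, with the following properties. Every realization of the new graph restricts to one of the old graph. Every $0$-realization of the old graph has an extension such that all $h$-realizations converging to it have extensions converging to that extension, for small $h$. The construction is effective for rational data.*

*Proof.* Realize sums by edges in series, using fixed linear splittings, and realize intersections by edges in parallel. It remains to treat $Z_\ell$.

Replace such an edge by a path of four ordinary edges labelled $\ell$. The difference between the ends then lies in $Z_\ell$. For the converse, choose four distinct rational offsets in $(0,1)$. For $h>0$, round them to $h(\mathbb Z+\frac12)$. By the Vandermonde determinant, any three distinct translates of $\beta_h$ are linearly independent.

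Every element of $Z_\ell$ is therefore a combination of the four translates. At $h=0$, the linear relation among them has four nonzero coefficients. Adding a multiple of this relation makes all four amplitudes nonzero. For small $h$, keep the fourth amplitude fixed and solve for the other three, which depend continuously on the data. ∎

Let $\mathcal A$ be the space of affine functions. For distinct labels,
$$Z_\ell\cap(Z_{\ell'}+Z_{\ell''})=\operatorname{span}\{1,\ell\}.$$
Also,
$$(Z_{y_1}+Z_{y_2})\cap(Z_{y_1+2y_2}+Z_{y_1-2y_2})=\mathcal A+\mathbb R(y_1^2+4y_2^2).$$
Thus all spaces in the following table are available.

| Type | $E_1$ | $E_2$ | $E_3$ | $f(p)$ |
|---|---|---|---|---|
| slope | $\operatorname{span}\{1,y_2\}$ | $\operatorname{span}\{1,y_1\}$ | $\operatorname{span}\{1,y_1+2y_2\}$ | coefficient of $y_1$ |
| curvature | $\mathcal A+\mathbb Ry_2^2$ | $\mathcal A+\mathbb Ry_1^2$ | $\mathcal A+\mathbb R(y_1^2+4y_2^2)$ | coefficient of $y_1^2$ |

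From now on we identify a node with its polynomial.

**Lemma 4.4.** *Fix a row of the table and put $E=E_1+E_2$. Take some nodes on the boundary of one face of a planar graph, and a homogeneous linear system with integer coefficients in their differences $f(V)-f(V')$. One can add nodes and relation edges in that face, without crossings, that impose exactly the following conditions: the given nodes are congruent modulo $E$, and the system holds. The new polynomials can be chosen as fixed rational linear functions of the given ones.*

*Proof.* The spaces $E_i$ are three lines in the plane $E/(E_1\cap E_2)$. Choose linear functionals $f_1=f$, $f_2$ and $f_3$ on $\Pi$ that sum to zero and whose kernels in $E$ are the $E_i$. Call an edge labelled $E_i$ an *$i$-bar*. Within a coset of $E$, such a bar imposes equality of $f_i$, and any two of the $f_i$ can be prescribed independently.

First ignore planarity. A 1-bar and a 2-bar in series impose congruence modulo $E$. To impose
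$$f(V_1)-f(V_2)=f(V_3)-f(V_4),\tag{18}$$
join each $V_j$ to a new node $V_j'$ by a 1-bar. Add the 2-bars $V_1'V_3'$ and $V_2'V_4'$, and the 3-bars $V_1'V_2'$ and $V_3'V_4'$. Both sides of (18) then equal $f_2(V_2')-f_2(V_1')$. Conversely, if (18) holds, we satisfy all these bars by choosing that difference accordingly.

Each equation of the system says that a sum of differences, possibly repeated, vanishes. Introduce a cyclically ordered set of auxiliary nodes, and use (18) to make these the consecutive differences around the cycle.

Now draw all bars in the face, with simple crossings. At a crossing of bars of different types, insert a common node. This changes no condition, since the two functionals can be prescribed independently.

At a crossing of bars of the same type, first subdivide one bar on each side of the crossing. Replace its middle part by two parallel bars of the other two types. Their spaces intersect in $E_1\cap E_2$, so the relation between the ends of the original bar is unchanged. Both new crossings involve different types and can be removed as before.

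All conditions are rational and linear, so a rational linear extension map exists. ∎

### 4.3. Quadratic constraints

A *block system* has integer unknowns $X_i$ divided into blocks. Each block $\mathcal B$ has a distinguished unknown $X_{\mathcal B}$ and two equations,
$$X_{\mathcal B}^2=1,\qquad \sum\sigma_iX_i^2=1,\tag{19}$$
where $\sigma_i=\pm1$ and the sum runs over the other unknowns of the block. The system also contains homogeneous linear equations with integer coefficients. These include $X_{\mathcal B}=X_{\mathcal B'}$ for all pairs of blocks.

**Lemma 4.5.** *Take a block system, and let $\zeta$, with $|\zeta|_\infty\le1/8$, be a real solution of the system obtained by replacing the right sides of (19) by zero. There is a polygonal quadratic image $b$ such that, along any sequence $n\to\infty$, condition (a) of Lemma 4.2 holds if and only if the block system has integer solutions $X^n$ with $X^n/n\to\zeta$. For $\zeta=0$, the image $b$ and the number $\Phi(b)$ are rational and computable from the system.*

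*Proof.* *Construction.* For each unknown, take a path $V_0V_1V_2V_3V_4$ together with the chord $V_1V_3$, with all edges labelled $y_1$. Call this graph a *petal*. Give it the sign $\sigma$ of its unknown, with $\sigma=1$ for distinguished unknowns.

For each block, join two nodes $O$ and $O'$ by three branches, drawn in this order:

1. the petal of $X_{\mathcal B}$;
2. a path of four edges labelled $y_1$, $y_2$, $y_1+2y_2$, $y_1-2y_2$, whose first interior node we call $U$;
3. the other petals of the block, joined end to end.

Draw every chord on the side facing the middle branch, and place the blocks side by side. All even nodes $V_0,V_2,V_4$ then border the outer face. The nodes $V_1,V_3$ of each petal share an inner face with $O$ and $U$.

Apply Lemma 4.4 with the curvature type in each of these inner faces. With $a$ defined by $f(U)-f(O)=-2a$, impose
$$f(V_1)-f(O)=\sigma a,\qquad f(V_3)-f(O)=-\sigma a.\tag{20}$$

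Apply Lemma 4.4 with the slope type in the outer face. This makes all even nodes congruent modulo $\mathcal A$. With $f$ now denoting slope, impose $f(V_4)=f(V_0)$ for every petal. Also impose all the linear equations of the block system on the quantities
$$Y_i=\sigma_i\big(f(V_2)-f(V_0)\big).$$

*Realizations give integer solutions.* Take an $h$-realization with $h>0$. By (20), the four steps along a petal have amplitudes $\sigma a,-\sigma a,-\sigma a,\sigma a$. In the triangle $V_1V_2V_3$, linear independence of distinct translates of $\beta_h$ forces all three offsets to be equal.

The condition $f(V_4)=f(V_0)$ now shows that the four offsets are
$$c,\qquad c+hX_i,\qquad c+hX_i,\qquad c+2hX_i$$
for some integer $X_i$. Direct calculation gives
$$Y_i=2ahX_i,\qquad V_4-V_0=2\sigma ah^2X_i^2.\tag{21}$$

In particular, $O'-O$ is constant. Cancellation of the quadratic terms along the middle branch forces its amplitudes to be $a(-2,-8,1,1)$. Cancellation of the linear terms forces its offsets to satisfy
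$$c_3=c_1+2c_2,\qquad c_4=c_1-2c_2.$$
Evaluating at $(c_1,c_2)$ gives
$$O'-O=-\frac{h^2}4\,a\,(-2-8+1+1)=2ah^2.\tag{22}$$
Comparing the three branches gives (19).

Equality of the quantities $Y_{\mathcal B}$ shows that $|a|$ is the same in all blocks. If every $a$ is positive, then the $X_i$ also satisfy the linear equations.

*Solutions give realizations.* Let $c$ be a point of $h(\mathbb Z+\frac12)$ nearest to $\frac12$. Given an integer solution $X$, put $O=0$ and $a=1$ in every block. Use the petal offsets above, and the offsets $c,c,3c,-c$ on each middle branch. All of these lie in $h(\mathbb Z+\frac12)$.

By (21) and (22), the three branches agree at $O'$. Lemma 4.4 supplies the remaining polynomials. The same formulas, with $h=0$, $c=\frac12$ and $\zeta_i$ in place of $hX_i$, define a $0$-realization.

If $X^n/n\to\zeta$, the corresponding realizations converge to this one. Conversely, realizations converging to it have $a\to1$ and convergent offsets, so they give integer solutions with $X^n/n\to\zeta$. Lemmas 4.3 and 4.2 complete the proof. ∎

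### 4.4. Oscillation and uncomputability

*Proof of Theorem 4.1.* Fix a sequence of resolutions and an image $b$ from Lemma 4.5. If condition (a) holds along the sequence, then
$$\limsup M_n(b,\lambda)\le\lambda\Phi(b)\qquad\text{for every }\lambda>0.\tag{23}$$
If (a) holds along no subsequence, then
$$\liminf M_n(b,\lambda)>\lambda\Phi(b)\qquad\text{for all sufficiently small }\lambda>0.\tag{24}$$
Indeed, if (24) failed, we could find $\lambda_j\to0$, resolutions $n_j\to\infty$ and images $u_j$ such that
$$N_{n_j}(u_j)+\lambda_j^{-1}\|u_j-b\|^2\le\Phi(b)+1/j.$$
These images would satisfy (a).

For part 1, use a single block with
$$X_{\mathcal B}^2=1,\qquad X_1^2-X_2^2-X_3^2=1,\qquad X_2=X_3,$$
and take $\zeta=(0,\sqrt2,1,1)/12$. This is Pell's equation. The positive values of $X_2$ are
$$\frac{\gamma^i-\gamma^{-i}}{2\sqrt2},\qquad \gamma=3+2\sqrt2,\quad i\ge1.$$
Along a subsequence of $n=2^j$, solutions with $X^n/n\to\zeta$ exist exactly when
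$$j\log_\gamma2+\log_\gamma(\sqrt2/6)\to0\pmod1.$$
The number $\log_\gamma2$ is irrational. So this convergence occurs along one subsequence, while along another the left side stays away from the integers. Apply (23) to the first subsequence and (24) to the second. This proves that the minimum values do not converge for small $\lambda$. The same two subsequences rule out a $\Gamma$-limit at $b$.

For part 2, take any polynomial equation over $\mathbb Z$. By introducing unknowns and using
$$2XY=(X+Y)^2-X^2-Y^2,$$
we obtain an equivalent system of linear equations and equations of the form $Y=X^2$.

We convert this into a block system, with the common distinguished value $X_0=\pm1$ in the role of the constant $1$. Each unknown $X$ is placed in a block
$$X^2-X'^2+X''^2=1,\qquad X'=X,\quad X''=X_0.$$
Each equation $Y=X^2$ is represented by a block
$$X_1^2+X_2^2+X_3^2-X_4^2=1,\qquad (X_1,X_2,X_3,X_4)=(2X,\ Y-X_0,\ X_0,\ Y+X_0),$$
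which says that $X^2=YX_0$. Solutions of a block system are preserved by an overall change of sign. Hence the block system is solvable exactly when the original equation is.

Apply Lemma 4.5 with $\zeta=0$. By (23) and (24), the equation has no solution if and only if
$$\liminf M_n(b,1/q)>\Phi(b)/q\qquad\text{for some positive integer }q.$$
An algorithm as in part 2 would eventually verify every such strict inequality. It would therefore enumerate the unsolvable Diophantine equations. The solvable ones can be enumerated by search, so solvability would be decidable. This contradicts the Davis–Putnam–Robinson–Matiyasevich theorem [20]. ∎

## 5. Conclusions and perspectives

Under (2) and the scaling (4), the single-level isotropic $\ell_0$ balanced model has an explicit local continuum limit at every order. A crease is cheaper than a jump only where its normal is rational. In particular, the two have the same cost along a strictly convex plane curve. For cubic framelets at order three, removing the balance makes the cost depend on integer solutions of polynomial equations, and the continuum limit ceases to exist.

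Several cases are not covered. Theorem 3.1 does not treat the range $m\le r<2m-2$, where a column with fewer than $r$ bad sites may contain several breaks. It also does not treat the componentwise or multi-level penalties in [3]. Theorem 4.1 makes no claim about analysis models of order one or two. Finally, our results concern global minimizers, and we have not determined the limit of the local minimizers computed by hard thresholding.
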